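\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\dF}{d^F}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Int}{\operatorname{Int}}

\title{Limits to the uniqueness of Fisher-Rao centroids of canonical moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Le Brigant and Puechmorel compare moment sequences on $[0,1]$ by sending each canonical moment $p_k$ to a beta distribution of mean $p_k$, and state that the resulting Fisher-Rao distance has unique centroids. We show that this fails, and study how much can be recovered with another continuous mean-preserving map. Suppose that the map acts coordinatewise, or commutes with the symmetries $p_k\mapsto 1-p_k$, or has its centroids given by ambient Karcher means. If it sends the center of the moment space to $(B(m_k,m_k))_k$, then centroids can be unique on a box $|\operatorname{logit}p_k|\le L_k$ only if $L_k=O(m_k^{-1/2})$, and this order is attained. So no such map has unique centroids everywhere. In contrast, for an even number of moments we construct a mean-preserving map whose centroids are always unique. The proofs rest on a two-sided bound for the Fisher-Rao metric, which makes the beta manifold quasi-isometric to the hyperbolic plane.
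\end{abstract}

\section{Introduction}

A common way to average objects with no linear structure is to map them into a Riemannian manifold and minimize a sum of squared distances. Complete, simply connected manifolds of nonpositive curvature, called Hadamard manifolds, are attractive targets because the minimizer is then unique \cite{karcher}. Le Brigant and Puechmorel \cite{LP} proved that the Fisher-Rao metric of beta distributions is negatively curved, and gave a lower bound on its determinant. Completeness and the extension to Dirichlet distributions were obtained in \cite{LPP}, and the curvature has since been studied further \cite{qi,CP}. The application proposed in \cite{LP} concerns the space $M_n$ of the first $n$ moments of probability measures on $[0,1]$. The $k$-th canonical moment $p_k$ is replaced by the beta distribution of mean $p_k$ closest to $B(n-k+1,n-k+1)$, and the product distance is pulled back to $\Int M_n$. It is stated there that centroids for this distance are unique and can be found by a Karcher flow in the product manifold.

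The Karcher mean in the product manifold is indeed unique. But a centroid of moment sequences is a minimizer over the image of $\Int M_n$, which has half the dimension and need not contain that mean. The same difficulty is familiar for extrinsic means in Euclidean space \cite{BP}; see \cite{HL} for recent work on non-uniqueness of Fr\'echet means and \cite{HEH} for its statistical cost. We know of no earlier examination of this point for canonical moments.

Here we show that the uniqueness statement is false, and that the fault does not lie with the choice of closest points. The construction of \cite{LP} treats the coordinates separately, respects the symmetries $p_k\mapsto1-p_k$, and is meant to have its centroids given by Karcher means. We prove that for a continuous mean-preserving map, \emph{any one} of these three properties rules out global uniqueness, and we find, up to absolute constants, the largest centered box on which uniqueness can hold. With the normalization of \cite{LP}, this box fills an exponentially small fraction of $M_n$. Some such property is needed: when $n$ is even, we obtain global uniqueness by coupling the canonical moments in pairs.

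Section \ref{sec:beta} contains the geometry: a matrix form of the determinant bound of \cite{LP}, a global comparison with the Gaussian model, and the study of a horocycle. Section \ref{sec:moments} gives the counterexamples (Theorem \ref{thm:closest}), the range of uniqueness (Theorem \ref{thm:range}) and the coupled construction (Theorem \ref{thm:even}). Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Large scale geometry of the beta manifold}\label{sec:beta}

\subsection{The beta manifold and its lines of constant mean}

Let $\B=\{B(\alpha,\beta):\alpha,\beta>0\}$ be the family of beta distributions, and let $\psi=\Gamma'/\Gamma$. The Fisher-Rao metric is
\[
g=\psi'(\alpha)\,d\alpha^2+\psi'(\beta)\,d\beta^2-\psi'(t)\,dt^2,\qquad t=\alpha+\beta .
\]
Its coefficients are the second derivatives of $\varphi=\ln\Gamma(\alpha)+\ln\Gamma(\beta)-\ln\Gamma(t)$. We write $\dF$ for its distance and $K$ for its curvature.

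By \cite[Corollary 11]{LPP}, $\B$ is a Hadamard manifold, and hence so is $\B^n$. We use the following standard properties of such manifolds \cite{BH,karcher}. The distance between two geodesics is a convex function of time. The squared distance is smooth, with Hessian at least $2g$ in each variable. Every finite sample has a unique Karcher mean, which lies in any closed convex set containing the sample.

The exchange of $\alpha$ and $\beta$ is an isometry of $\B$, denoted by $P\mapsto\overline P$. Its fixed set, the diagonal, is a geodesic. We set
\[
p=\frac\alpha t,\qquad q=\frac\beta t,\qquad h=\frac{\alpha\beta}{t},\qquad u=\ln h,\qquad w=\ln\frac pq .
\]
Then $(u,w)\in\R^2$ are global coordinates, with $\alpha=h/q$ and $\beta=h/p$. The distributions with a given mean $p$ form a line $\{w=\text{const}\}$. These lines are the integral curves of $E=\partial_u=\alpha\partial_\alpha+\beta\partial_\beta$.

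\subsection{A property of the trigamma function}

\begin{proposition}\label{prop:theta}
The function $\theta(x)=x^2\psi'(x)-x$ extends smoothly to $[0,\infty)$. It is convex and decreases from $1$ to $1/2$, with $\theta'(0)=-1$. The function $\theta_1(x)=x\theta'(x)$ tends to $0$ at infinity, and
\[
|\theta_1(x)|\le\min(1,x),\qquad |x\theta_1'(x)|\le\min(1,x).
\]
\end{proposition}

\begin{proof}
The identity $\theta(x)=1-x+x^2\psi'(x+1)$ gives the behavior at $0$. The trigamma function is the Laplace transform of $\nu(r)=r/(1-e^{-r})=\frac r2+\frac r2\coth\frac r2$. Two integrations by parts give
\[
\theta(x)=\frac12+\int_0^\infty e^{-xr}\nu''(r)\,dr .
\]
Here $\nu''>0$, because $(y\coth y)''=2(y\coth y-1)/\sinh^2y$. The values of $\theta(0)$ and $\theta'(0)$ show that $\nu''$ has mass $1/2$ and first moment $1$. Finally, $\theta_1(x)$ and $x\theta_1'(x)$ are the integrals against $\nu''$ of $-ye^{-y}$ and $y(y-1)e^{-y}$, where $y=xr$. Both are at most $\min(1,y)$ in absolute value, which gives the bounds. The limits at infinity follow by dominated convergence.
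\end{proof}

\subsection{A two-sided bound on the metric}

\begin{proposition}\label{prop:metric}
On all of $\B$,
\begin{equation}\label{eq:metric}
\tfrac12\,du^2+(h+pq)\,dw^2\ \le\ g\ \le\ 9\big(du^2+(h+pq)\,dw^2\big).
\end{equation}
Moreover, $(|K|+|dK|)/h$ is bounded on every region $\{|w|\le W,\ u\le U\}$.
\end{proposition}

\begin{proof}
Put $\xi=d\alpha/\alpha=du+p\,dw$ and $\zeta=d\beta/\beta=du-q\,dw$, so that $dt/t=p\xi+q\zeta$. For a function $F$ on $(0,\infty)$, define
\begin{equation}\label{eq:SF}
\begin{aligned}
S_F&=F(\alpha)\xi^2+F(\beta)\zeta^2-F(t)(p\xi+q\zeta)^2\\
&=F(t)(du^2+2pq\,dw^2)+(F(\alpha)-F(t))\,\xi^2+(F(\beta)-F(t))\,\zeta^2 .
\end{aligned}
\end{equation}
For $F(x)=x$ this form equals $h\,dw^2$. Therefore
\begin{equation}\label{eq:g}
g=h\,dw^2+S_\theta .
\end{equation}
The lower bound follows, since $\theta$ is decreasing and larger than $1/2$.

If $|F|\le1$ and $|xF'|\le1$, then $|F(\alpha)-F(t)|\le\min(2,\ln(1/p))\le\min(2,q/p)$. Thus $|F(\alpha)-F(t)|\,\xi^2\le4\,du^2+2pq\,dw^2$, and likewise for the last term of \eqref{eq:SF}. This gives
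\begin{equation}\label{eq:SFbound}
|S_F|\le9\,du^2+6pq\,dw^2 .
\end{equation}
Taking $F=\theta$ proves the upper bound.

By \eqref{eq:g}, the coefficients of $g$ in the coordinates $(u,w)$ are smooth functions of $(h,w)\in[0,\infty)\times\R$. At $h=0$ they are those of the flat metric $du^2+2pq\,dw^2$. Since $\partial_u=h\partial_h$, the curvature is a smooth function of $(h,w)$ that vanishes at $h=0$. Hence $K$, $\partial_uK$ and $\partial_wK$ are $O(h)$ on the given region, where $g$ is comparable to $du^2+dw^2$.
\end{proof}

Taking determinants in the left inequality of \eqref{eq:metric}, in the coordinates $(\alpha,\beta)$, gives $\det g\ge(1+t)/(2\alpha\beta t^2)$. This is the bound found in \cite{LP} by Laplace transforms.

The lines of constant mean are gradient lines of the dual potential $H=\alpha\,\partial_\alpha\varphi+\beta\,\partial_\beta\varphi-\varphi$. Indeed $dH=g(E,\cdot)$, that is, $\nabla H=E$. From now on, Hessians are Riemannian.

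\begin{proposition}\label{prop:H}
We have $\frac12\le|E|^2\le1$ and, as quadratic forms,
\begin{equation}\label{eq:hess}
|\Hess H|\le9g,\qquad|\Hess H|\le Ch\,(du^2+dw^2).
\end{equation}
The geodesic curvature of the lines of constant mean tends to $0$ as $u\to+\infty$, uniformly in $w$.
\end{proposition}

\begin{proof}
By \eqref{eq:g}, $|E|^2=\theta(\alpha)+\theta(\beta)-\theta(t)$. This is at least $\theta(\alpha)$ by monotonicity, and at most $\theta(0)$ by convexity.

The Lie derivative of $g$ along $E$ is $2\Hess H=h\,dw^2+S_{\theta_1}$. The first bound in \eqref{eq:hess} follows from \eqref{eq:SFbound} and \eqref{eq:metric}. For the second one we may assume $\beta\le\alpha$, so that $\beta\le2h$. Then
\[
S_{\theta_1}=\theta_1(\beta)\,\zeta^2+(\theta_1(\alpha)-\theta_1(t))\,\xi^2+q\,\theta_1(t)\,(2\xi-q\,dw)\,dw ,
\]
and $|\theta_1(\beta)|$, $|\theta_1(\alpha)-\theta_1(t)|$ and $q|\theta_1(t)|$ are all at most $\beta$.

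Finally, $\nabla_EE=\frac12\nabla|E|^2$ and $d|E|^2=\theta_1(\alpha)\xi+\theta_1(\beta)\zeta-\theta_1(t)(p\xi+q\zeta)$. The forms $\xi,\zeta$ have bounded norm when $h\ge1$, and $\alpha,\beta,t\ge h$. So $|\nabla_EE|\to0$ uniformly as $h\to\infty$.
\end{proof}

\subsection{A global comparison with the Gaussian model}

The Laplace approximation to the logit of a $B(\alpha,\beta)$ variable is the normal law $\mathcal N(w,1/h)$; see \cite{mackay}. The Fisher-Rao metric of these normal laws is the hyperbolic metric
\[
g_0=\tfrac12\,du^2+h\,dw^2=2\,\frac{dw^2+dz^2}{z^2},\qquad z=\sqrt{2/h}.
\]
In the half-plane $(w,z)$ the lines of constant mean are vertical, and $B(m,m)$ has height $z=2/\sqrt m$. The next result is a non-asymptotic counterpart of the central limit comparison in \cite{LP}.

\begin{proposition}\label{prop:qi}
The distance $d_0$ of $g_0$ satisfies $d_0\le\dF\le5d_0+3\pi$. For $P=(w,z)$ and $P'=(w',z')$,
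\begin{gather}
|\ln(z/z')|\le\dF(P,P'),\qquad|w-w'|\le z\,\big(e^{\dF(P,P')}-1\big),\label{eq:lower}\\
\dF(P,P')\le C\big(1+\ln(Y/y)\big)\quad\text{if }z,z'\in[y,Y]\text{ and }|w-w'|\le Y.\label{eq:upper}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:metric}, $g_0\le g\le18g_0+9pq\,dw^2$. The coordinate $w$ is monotone along each geodesic of $g_0$, and $\int_\R\sqrt{pq}\,dw=\pi$. This proves the first claim. Along a curve of unit speed for $g$ we have $|\dot z|\le z$ and $|\dot w|\le z$, which gives \eqref{eq:lower}. For \eqref{eq:upper}, bound $d_0$ using two vertical segments and a horizontal one at height $Y$.
\end{proof}

A geodesic space quasi-isometric to the hyperbolic plane is Gromov hyperbolic, and its quasi-geodesic segments stay uniformly close to geodesic segments \cite[Theorems III.H.1.9 and III.H.1.7]{BH}. So there are absolute constants $\delta,R>0$ with the following properties.
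\begin{itemize}
\item[(H1)] If $\gamma_0,\gamma_1$ are unit speed geodesics of $\B$ from $P$ to $P_0,P_1$, then $\dF(\gamma_0(s),\gamma_1(s))\le\delta$ whenever $0\le2s\le\dF(P,P_0)+\dF(P,P_1)-\dF(P_0,P_1)$.
\item[(H2)] Geodesic segments of $g$ and of $g_0$ with the same endpoints are at Hausdorff distance at most $R$ for $\dF$.
\end{itemize}

\subsection{A horocycle crossing all lines of constant mean}

This subsection is only used for Theorem \ref{thm:even}. Let $o_v$ be the point of the diagonal with $u=-v$. Let $\omega$ be the point at infinity reached by $o_v$ as $v\to+\infty$, and let
\[
b_\omega(P)=\lim_{v\to+\infty}\big(\dF(P,o_v)-\dF(o_0,o_v)\big)
\]
be its Busemann function. It is convex and of class $C^2$, and its Hessian is the limit of the Hessians of the distances to points going to infinity along the ray from $P$ to $\omega$ \cite[Proposition 3.1]{HI}. We denote this unit speed ray by $\gamma_P$, so that $\nabla b_\omega(P)=-\dot\gamma_P(0)$.

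Let $\Delta^-_P$ be the half-line $\{w=w(P),\,u\le u(P)\}$. By \eqref{eq:upper} it stays at bounded distance from the diagonal, so it also converges to $\omega$. Passing to the limit in (H2), we see that $\Delta^-_P$ and $\gamma_P$ are at Hausdorff distance at most $R$.

\begin{proposition}\label{prop:ray}
Let $\eta$ be a primitive of $\sqrt{\psi'}$, and let $\chi=|\eta(\alpha)-\eta(\beta)|$. For all $P\in\B$ and $s\ge0$,
\[
|w(\gamma_P(s))|\le\chi(P),\qquad u(\gamma_P(s))\le u(P)-s+3R .
\]
\end{proposition}

\begin{proof}
We use the embedding of \cite{LPP}. The map $(X,Y,T)=(\eta(\alpha),\eta(\beta),\eta(t))$ is isometric for the Minkowski metric $dX^2+dY^2-dT^2$. The acceleration of a geodesic is normal to its image. With $f=1/\psi'$, this means that for some function $\lambda$,
\[
(\ddot X,\ddot Y,\ddot T)=\lambda\,\big(\sqrt{f(\alpha)},\sqrt{f(\beta)},\sqrt{f(t)}\big).
\]
Differentiating $t=\alpha+\beta$ twice gives
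\[
2\lambda\,\big(f(t)-f(\alpha)-f(\beta)\big)=\frac{f'(\alpha)}{f(\alpha)}\dot\alpha^2+\frac{f'(\beta)}{f(\beta)}\dot\beta^2-\frac{f'(t)}{f(t)}(\dot\alpha+\dot\beta)^2 .
\]
The positive functions $f$ and $f/f'$ are strictly superadditive (\cite[Lemma 1]{LPP}, based on \cite{yang}). So $\lambda\ge0$ by the Cauchy-Schwarz inequality. As $f$ is increasing, $(X-Y)(\ddot X-\ddot Y)\ge0$, and therefore $\chi=|X-Y|$ is convex along geodesics.

Since $\chi(o_v)=0$, we have $\chi\le\chi(P)$ on the segments $[P,o_v]$, hence on their limit $\gamma_P$. Also $|w|\le\chi$, because $\eta'(x)\ge1/x$. This proves the first bound.

For the second, take $P'\in\Delta^-_P$ within distance $R$ of $\gamma_P(s)$. Since $|E|\le1$, we have $u(P)-u(P')\ge\dF(P,P')\ge s-R$. We conclude using $|du|\le\sqrt2$.
\end{proof}

\begin{proposition}\label{prop:graph}
There is a $C^2$ curve $\tau:\R\to\B$ such that $w(\tau(x))=x$ and $b_\omega\circ\tau$ is constant.
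\end{proposition}

\begin{proof}
On the diagonal, $|E|\ge|E|^2\ge\theta(\alpha)\ge1-2h$, so $\dF(o_0,o_v)\ge v-2$. Join $P$ to $o_v$ by following $\Delta^-_P$ and then the curve $u=-v$. By \eqref{eq:metric}, this path has length at most $u(P)+v+3(e^{-v/2}|w(P)|+\pi)$. Hence
\begin{equation}\label{eq:bu}
b_\omega\le u+2+3\pi .
\end{equation}

Let $\ell$ be the arclength parameterization of $\Delta^-_P$ starting at $P$. Along it, $u$ decreases at a rate between $1$ and $\sqrt2$, so $\dF(P,\ell(s))\ge s/2$. Since $\ell(s)$ is within distance $R$ of $\gamma_P$,
\begin{equation}\label{eq:descent}
b_\omega(\ell(s))\le b_\omega(P)-s/2+2R .
\end{equation}
Thus the mean slope of $b_\omega\circ\ell$ on $[0,8R]$ is at most $-1/4$. By convexity of $b_\omega$, we also have $(b_\omega\circ\ell)''\ge-|\nabla_{\dot\ell}\dot\ell|$. Proposition \ref{prop:H} now yields a constant $u_0$ such that $(b_\omega\circ\ell)'(0)<0$ whenever $u(P)\ge u_0$. In other words, $\partial_ub_\omega>0$ on $\{u\ge u_0\}$.

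By \eqref{eq:descent}, $b_\omega\to+\infty$ as $u\to+\infty$ on each line of constant mean. With \eqref{eq:bu}, this shows that the level set $\{b_\omega=u_0+3+3\pi\}$ meets each line exactly once, and transversally. The implicit function theorem concludes the proof.
\end{proof}

The point of the next estimate is that it is uniform in $x'$, although the distance is unbounded.

\begin{proposition}\label{prop:semi}
Let $F_{x'}(x)=\dF(\tau(x),\tau(x'))^2$. There is a locally bounded function $A:\R\to[1,\infty)$ such that
\[
|F_{x'}'(x)|\le A(x),\qquad F_{x'}''(x)\ge-A(x)\qquad\text{for all }x,x'\in\R .
\]
\end{proposition}

\begin{proof}
Let $x$ range over a compact interval, on which the constants $C$ in this proof may depend. Put $P=\tau(x)$, $P'=\tau(x')$ and $r=\dF(P,P')$. The case $r\le1$ follows by compactness, so assume $r\ge1$.

Let $\gamma_0=\gamma_P$, and let $\gamma_1$ be the unit speed geodesic from $P$ to $P'$. Since $b_\omega(P)=b_\omega(P')$, we have $r+T-\dF(P',\gamma_0(T))\to r$ as $T\to\infty$. By (H1), $\dF(\gamma_0(r/2),\gamma_1(r/2))\le\delta$, and by convexity
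\begin{equation}\label{eq:close}
\dF(\gamma_0(s),\gamma_1(s))\le2\delta s/r,\qquad0\le s\le r/2 .
\end{equation}
In particular, the vector $V=\nabla\dF(\cdot,P')-\nabla b_\omega$ at $P$ has norm at most $2\delta/r$.

At $P$, the Hessians of $b_\omega$ and $\dF(\cdot,P')$ vanish along the respective gradients. Let $\kappa_0$ and $\kappa_1$ be their other eigenvalues. By the index lemma, $\kappa_1$ is the minimum of
\[
\int_0^r\big(j'^2+|K\circ\gamma_1|\,j^2\big)\,ds\qquad\text{subject to }j(0)=1,\ j(r)=0,
\]
and the minimizer takes values in $[0,1]$. The corresponding minima along $\gamma_0|_{[0,T]}$ decrease to $\kappa_0$ as $T\to\infty$. Using the minimizer for $\gamma_1$ as a test function along $\gamma_0$, we get
\[
\kappa_0-\kappa_1\le\int_0^r\big(|K(\gamma_0(s))|-|K(\gamma_1(s))|\big)_+\,ds .
\]
By Proposition \ref{prop:ray} and \eqref{eq:metric}, there are $W$, $U$ and $\epsilon\in(0,\delta)$, uniform in $x$, such that the ball of radius $\epsilon$ about $\gamma_0(s)$ lies in $\{|w|\le W,\ u\le U-s\}$. On that ball $|K|+|dK|\le Ce^{-s}$, by Proposition \ref{prop:metric}. If $s\le\epsilon r/(2\delta)$, the integrand is at most $Cse^{-s}/r$ by \eqref{eq:close}. For larger $s$ it is at most $Ce^{-s}$, which is again at most $Cse^{-s}/r$. Hence $\kappa_1\ge\kappa_0-C/r$.

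Now view $r$ as a function of $x$. Subtracting the derivatives of the constant $b_\omega\circ\tau$ gives
\[
r'=\langle V,\tau'\rangle,\qquad r''=\kappa_1\big(|\tau'|^2-r'^2\big)-\kappa_0|\tau'|^2+\langle V,\nabla_{\tau'}\tau'\rangle .
\]
The quantities $\kappa_0$, $|\tau'|$ and $|\nabla_{\tau'}\tau'|$ are bounded, and $|\tau'|^2\ge r'^2$. So $|r'|\le C/r$ and $r''\ge-C/r$. The result follows from $F_{x'}'=2rr'$ and $F_{x'}''\ge2rr''$.
\end{proof}

\section{Centroids of canonical moments}\label{sec:moments}

\subsection{Representations in the product beta manifold}

Given the first $k-1$ moments of a probability measure on $[0,1]$, the $k$-th moment $c_k$ ranges over an interval $[c_k^-,c_k^+]$. The $k$-th canonical moment is $p_k=(c_k-c_k^-)/(c_k^+-c_k^-)$. We need three classical facts \cite[Chapter 1]{DS}, the last of which goes back to \cite{CKS}.
\begin{itemize}
\item The canonical moments define a diffeomorphism from $\Int M_n$ to $(0,1)^n$.
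\item Reflecting the measure about $1/2$ changes $p_k$ into $1-p_k$ for odd $k$, and fixes $p_k$ for even $k$.
\item Under the uniform distribution on $M_n$, the $p_k$ are independent with laws $B(n-k+1,n-k+1)$.
\end{itemize}
We identify $\Int M_n$ with $\R^n$ through $x_k=\operatorname{logit}p_k=\ln(p_k/(1-p_k))$. If $X_m$ is the logit of a $B(m,m)$ variable, then $\sqrt m\,X_m$ has full support and converges in law to $\mathcal N(0,2)$. Therefore
\begin{equation}\label{eq:tail}
\inf_{m=1,2,\dots}\ \mathbb P\big(\sqrt m\,|X_m|>y\big)>0\qquad\text{for every }y>0 .
\end{equation}

A \emph{representation} is a continuous map $\Psi=(\Psi_1,\dots,\Psi_n):\Int M_n\to\B^n$ such that $\Psi_k$ has mean $p_k$, that is, $w(\Psi_k(x))=x_k$. It defines a distance by
\[
\rho(x,x')^2=\sum_{k=1}^n\dF(\Psi_k(x),\Psi_k(x'))^2 .
\]
A \emph{centroid} of a finite sample $x^{(1)},\dots,x^{(N)}$, with repetitions allowed, is a minimizer of $\sum_i\rho(\cdot,x^{(i)})^2$ over $\Int M_n$. By \eqref{eq:lower}, sets that are bounded for $\rho$ are bounded in $\R^n$, so centroids exist. We say that centroids are \emph{unique on} $Q\subset\Int M_n$ if every finite sample from $Q$ has only one.

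\subsection{The closest point representation}

Let $\phi_m(x)$ be a point of the line $\{w=x\}$ closest to $B(m,m)$. The map of \cite{LP} is
\[
\Phi(x)=\big(\phi_n(x_1),\phi_{n-1}(x_2),\dots,\phi_1(x_n)\big).
\]
Its definition presupposes that closest points are unique. In that case $\phi_m$ is continuous, being locally bounded with closed graph, and $\Phi$ is a representation. We do not decide whether ties occur. If they do, we break them in any way such that $\phi_m(-x)=\overline{\phi_m(x)}$, and define $\rho$ and centroids by the same formulas.

\begin{theorem}\label{thm:closest}
There is an absolute constant $C_0$ with the following property. Let $x\in\Int M_n$, and let $N(x)$ be the number of odd $k\le n$ such that $\sqrt{n-k+1}\,|x_k|\ge C_0$. If closest points are unique, then the pair formed by $x$ and its reflection has at least $2^{N(x)}$ centroids for $\Phi$. If there are ties, it has either at least $2^{N(x)}$ centroids or none.
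\end{theorem}

\begin{proof}
We first show that $\phi_m$ folds the real line: for an absolute constant $C_1$,
\begin{equation}\label{eq:fold}
\dF(\phi_m(y),\phi_m(-y))\le C_1\qquad\text{for all }m>0,\ y\in\R .
\end{equation}
Let $y\neq0$, $o=B(m,m)$ and $P=\phi_m(y)$. The geodesic of $g_0$ from $o$ to $P$ is an arc of a half-circle, and its point of abscissa $y/2$ has height at least $|y|/2$. By \eqref{eq:upper} and (H2), some point $Z$ of the Fisher-Rao segment $[o,P]$ is within distance $C$ of both the diagonal and the line $\{w=y\}$. As $Z\in[o,P]$, the point $P$ is also a closest point to $Z$ on that line. So $P$ is within distance $2C$ of the diagonal, and $\dF(P,\overline P)\le4C$. This proves \eqref{eq:fold}.

On the other hand, \eqref{eq:lower} gives $\dF(o,P)\ge\ln(1+\sqrt m\,|y|/2)$. This exceeds $C_1$ when $\sqrt m\,|y|\ge C_0:=2e^{C_1}$. The even function
\[
s\mapsto\dF(\phi_m(s),P)^2+\dF(\phi_m(s),\overline P)^2
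\]
is then smaller at $s=y$ than at $s=0$. Its set of minimizers is therefore symmetric and avoids $0$.

The function to be minimized for the pair is a sum of functions of one coordinate each. So the set of centroids is a product of $n$ sets, at least $N(x)$ of which are of the above type.
\end{proof}

This applies to ordinary data. Any non-symmetric measure with infinite support has $x_k\ne0$ for some odd $k$, so $N(x)\ge1$ for all large $n$. The measure $B(2,1)$ has $p_{2j-1}=(j+1)/(2j+1)$ \cite[Section 1.3]{DS}, so $N(x)\ge c\sqrt n$ for large $n$. For a uniformly random point of $M_n$, \eqref{eq:tail} and independence give $N(x)\ge cn$ with probability tending to $1$.

\subsection{The range of uniqueness}

We now allow any representation $\Psi$. It sends the center $x=0$ to a point of the form
\begin{equation}\label{eq:center}
\Psi(0)=\big(B(m_1,m_1),\dots,B(m_n,m_n)\big).
\end{equation}
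Given $Q\subset\Int M_n$, consider the following properties.
\begin{itemize}
\item[(A)] For each $k$, $\Psi_k(x)$ depends only on $x_k$.
\item[(B)] For each $k$, changing $x_k$ into $-x_k$ changes $\Psi_k$ into $\overline{\Psi_k}$ and fixes the other components.
\item[(C)] For every finite sample from $Q$, the Karcher mean of its image lies in $\Psi(\Int M_n)$.
\end{itemize}
The map $\Phi$ satisfies (A) and (B). Property (C) says that the Karcher flow in $\B^n$ computes the centroid, and it implies uniqueness on $Q$.

\begin{theorem}\label{thm:range}
There are absolute constants $0<c_*<C_*$ such that the following holds for all $n\ge1$, all $m_1,\dots,m_n>0$ and every box $Q=\prod_k[-L_k,L_k]$ with $L_k>0$.
\begin{itemize}
\item[(i)] Let $\Psi$ be a representation satisfying \eqref{eq:center} and at least one of {\rm(A)}, {\rm(B)}, {\rm(C)}. If centroids are unique on $Q$, then $L_k\le C_*/\sqrt{m_k}$ for every $k$.
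\item[(ii)] If $L_k\le c_*/\sqrt{m_k}$ for every $k$, then some representation satisfies \eqref{eq:center} and all of {\rm(A)}, {\rm(B)}, {\rm(C)}. In particular its centroids are unique on $Q$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Fix $k$, let $e_k$ be the $k$-th basis vector, and put $L=L_k$ and $\sigma(s)=\Psi_k(se_k)$. Fix one of the three properties that $\Psi$ satisfies. In cases (A) and (C), we call every interval $[a,b]\subset[-L,L]$ \emph{admissible}. In case (B), only those with $a=-b$ are admissible.

\smallskip
\emph{Step 1: a chord inequality.} We claim that if $[a,b]$ is admissible and $a\le s_0<\dots<s_N\le b$, then
\begin{equation}\label{eq:chord}
\sum_{i=1}^N\dF(\sigma(s_{i-1}),\sigma(s_i))^2\le\dF(\sigma(a),\sigma(b))^2 .
\end{equation}

Consider first cases (A) and (B). The centroid of a sample from $[-L,L]e_k$ lies on the axis $\R e_k$. In case (A) this is because the coordinates separate. In case (B), the unique centroid is fixed by the sign change of each $x_j$ with $j\ne k$. By uniqueness and compactness, the centroid also depends continuously on the sample.

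Put $D(s,s')=\rho(se_k,s'e_k)$, and let $-L\le a<s<b\le L$ be arbitrary. Start with $N$ sample points at $a$, and move them to $b$ one after another. At some moment the centroid is $s$, and at that moment all sample points but one are at $a$ or $b$. Letting $N\to\infty$ along a subsequence, we find $\lambda\in[0,1]$ such that $s$ minimizes $\lambda D(a,\cdot)^2+(1-\lambda)D(\cdot,b)^2$. Comparison with the values at $a$ and $b$ gives
\[
\lambda D(a,s)^2+(1-\lambda)D(s,b)^2\le\min(\lambda,1-\lambda)\,D(a,b)^2 .
\]
The left side is positive, so $0<\lambda<1$, and thus $D(a,s)^2+D(s,b)^2\le D(a,b)^2$. This is a quadratic form of the increasing chord property of \cite{LM}. Now $\dF(\sigma(s),\sigma(s'))\le D(s,s')$, with equality when $[s,s']$ is admissible. So \eqref{eq:chord} follows by induction.

In case (C), the Karcher means of samples supported on $\Psi(ae_k)$ and $\Psi(be_k)$ are dense in the segment joining these points. The image of $\Psi$ is closed, so it contains this segment. For $j\neq k$, the $j$-th component of the segment stays on the diagonal. Hence the segment lies in $\Psi(\R e_k)$, and by connectedness it contains $\Psi([a,b]e_k)$. So $\sigma(s)$ lies on the segment $[\sigma(a),\sigma(b)]$ whenever $a<s<b$. Distances along $\sigma$ are therefore additive, which implies \eqref{eq:chord}.

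\smallskip
\emph{Step 2: the curve rises on both sides.} Let $z(s)$ be the height of $\sigma(s)$. We show that for an absolute constant $c_1\in(0,1]$,
\begin{equation}\label{eq:rise}
\max_{[0,L]}z\ge c_1L,\qquad\max_{[-L,0]}z\ge c_1L .
\end{equation}
The two inequalities have the same proof, so we treat the first. Let $I=[0,L]$ in cases (A) and (C). In case (B), where $z$ is even, let $I=[-L,L]$. Put $M=\max_Iz=\max_{[0,L]}z$ and $\Lambda=L/M$. We may assume $\Lambda\ge1$.

Let $s_0=0$, and let $s_{i+1}$ be the first $s\in(s_i,L]$ with $\dF(\sigma(s_i),\sigma(s))=1$. By uniform continuity this process stops at some $s_N$, and then $\dF(\sigma(s_N),\sigma(L))<1$. Since $w(\sigma(s))=s$, \eqref{eq:lower} gives
\[
L\le2\sum_{i=0}^Nz(s_i).
\]
For an integer $j\ge1$, let $[a_j,b_j]$ be the smallest interval containing $\{s\in I:z(s)\ge Me^{-j}\}$. It is admissible. By \eqref{eq:upper} with $y=Me^{-j}$ and $Y=2L$,
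\[
\dF(\sigma(a_j),\sigma(b_j))\le C(j+\ln\Lambda).
\]
The $s_i$ lying in $[a_j,b_j]$ are consecutive, so by \eqref{eq:chord} there are at most $C(j+\ln\Lambda)^2$ of them. Grouping the $s_i$ according to the index $j$ such that $Me^{-j}<z(s_i)\le Me^{1-j}$, we obtain
\[
\Lambda\le C\sum_{j\ge1}e^{-j}(j+\ln\Lambda)^2\le C(1+\ln\Lambda)^2 .
\]
So $\Lambda$ is bounded by an absolute constant, which proves \eqref{eq:rise}.

\smallskip
\emph{Step 3: the curve cannot dip in between.} Suppose that $z(0)<c_1L$. By \eqref{eq:rise} there is an admissible interval $[a,b]$ with $a<0<b$ and $z(a)=z(b)=c_1L$. By \eqref{eq:chord} and \eqref{eq:upper},
\[
\dF(\sigma(0),\sigma(b))\le\dF(\sigma(a),\sigma(b))\le C .
\]
Then \eqref{eq:lower} gives $z(0)\ge e^{-C}c_1L$. This bound also holds if $z(0)\ge c_1L$. As $z(0)=2/\sqrt{m_k}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $m>0$, and let $\gamma$ be the unit speed geodesic leaving $B(m,m)$ orthogonally to the diagonal, with $\dot w(0)>0$. We show that $w$ increases strictly along $\gamma$ until it reaches $c_*/\sqrt m$.

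We have $\dot H(0)=\langle E,\dot\gamma(0)\rangle=0$. Let $[0,s_*)$ be the maximal interval on which $|\dot H|<1/2$. There, the component of $\dot\gamma=\dot uE+\dot w\,\partial_w$ orthogonal to $E$ has norm at least $1/\sqrt2$, because $|E|^2\ge1/2$. This norm is at most $|\dot w|\,|\partial_w|$. So $\dot w>0$, and \eqref{eq:metric} yields
\begin{equation}\label{eq:speed}
\sqrt h\,\dot w\le1\le5\,(\sqrt h+\sqrt{pq})\,\dot w .
\end{equation}
It follows that $|\ddot H|\le C_2\sqrt h\,\dot w$ for an absolute constant $C_2$. Indeed, if $h\ge1$, then $|\ddot H|\le9$ by \eqref{eq:hess}, while $1\le8\sqrt h\,\dot w$. If $h\le1$, then $|\ddot H|\le C(h+h\dot w^2)$ by \eqref{eq:hess}, while $h\le8\sqrt h\,\dot w$ and $h\dot w^2\le\sqrt h\,\dot w$.

Put $J(s)=\int_0^s\sqrt h\,\dot w$. Integrating this bound and \eqref{eq:speed}, we find on $[0,s_*)$
\[
|\dot H(s)|\le C_2J(s),\qquad s\le5\,(J(s)+\pi).
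\]
Hence $J$ takes the value $1/(4C_2)$ at some time $s_1<s_*$. This follows from the first inequality if $s_*$ is finite, and from the second otherwise. The second also gives $s_1\le C$, so $h\le Cm$ on $[0,s_1]$. Therefore $1/(4C_2)\le C\sqrt m\,w(\gamma(s_1))$, as required.

Since $\gamma(-s)=\overline{\gamma(s)}$, the segment $\gamma([-s_1,s_1])$ is a graph $x\mapsto\sigma_m(x)$ over an interval containing $[-c_*/\sqrt m,c_*/\sqrt m]$. Extend $\sigma_m$ to $\R$ by keeping $u$ constant, and set $\Psi_k(x)=\sigma_{m_k}(x_k)$. Then \eqref{eq:center}, (A) and (B) hold. The set $\Psi(Q)$ is a product of geodesic segments, so it is closed and convex, which gives (C).
\end{proof}

\begin{corollary}\label{cor:nogo}
No representation satisfying {\rm(A)} or {\rm(B)} has unique centroids on $\Int M_n$, and no representation satisfies {\rm(C)} with $Q=\Int M_n$. If $m_k=n-k+1$ as in \cite{LP}, any box $Q$ as in Theorem \ref{thm:range}(i) contains a fraction at most $e^{-cn}$ of the Lebesgue measure of $M_n$.
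\end{corollary}

\begin{proof}
For the first claim, let $L_k\to\infty$ in Theorem \ref{thm:range}(i). For the second, the fraction is at most $\prod_{m=1}^n\mathbb P(\sqrt m\,|X_m|\le C_*)$, and we apply \eqref{eq:tail}.
\end{proof}

\subsection{A coupled representation with unique centroids}

For $n=1$ every representation satisfies (A), so global uniqueness is impossible. For $n=2$ the obstruction disappears. The idea is to let the second canonical moment control the concentration of the first beta distribution, while the second distribution moves along the horocycle $\tau$.

\begin{theorem}\label{thm:even}
For every even $n$, there is a representation of class $C^2$ whose centroids are unique on all of $\Int M_n$, and for which the reflection of measures is an isometry. Moreover, $\Int M_n$ carries a Riemannian metric $\tilde g$, isometric to that of $\B^{n/2}$, such that $\Hess\rho(\cdot,x')^2\ge\tilde g$ for every $x'$.
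\end{theorem}

\begin{proof}
It suffices to treat $n=2$, and to apply the result to each pair $(x_{2j-1},x_{2j})$.

Let $A$ be given by Proposition \ref{prop:semi}. Choose a smooth function $a>0$ on $\R$ with $aA\le1$ and $|a'|\le1$. For instance, take a sum of integer translates of a bump function, with small enough positive coefficients. Let $\ell$ solve $\ell'=a(\ell)/10$ with $\ell(0)=0$. Since $a$ is positive and bounded, $\ell$ is an increasing diffeomorphism of $\R$, and $|\ell''|\le a(\ell)/100$.

As $\partial_uH=|E|^2\in[1/2,1]$, the map
\[
\Theta:\B\to\R^2,\qquad\Theta(P)=\big(w(P),\ell(H(P))\big)
\]
is a diffeomorphism. Let $\tilde g$ be the image of $g$ under $\Theta$, and define
\[
\Psi(x_1,x_2)=\big(\Theta^{-1}(x_1,x_2),\ \tau(x_2)\big).
\]
This is a representation of class $C^2$. Since $H(\overline P)=H(P)$, the reflection $(x_1,x_2)\mapsto(-x_1,x_2)$ is an isometry of $\rho$.

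Fix $x'=\Theta(P')$ and write $F=F_{x_2'}$. Then
\[
\rho(\Theta(P),x')^2=\dF(P,P')^2+F(\ell(H(P))).
\]
The Hessian of the first term is at least $2g$. By Propositions \ref{prop:H} and \ref{prop:semi}, and since $dH^2\le g$, the Hessian of the second term satisfies
\[
\big(F''\ell'^2+F'\ell''\big)\,dH^2+F'\ell'\,\Hess H\ \ge\ -\Big(\frac1{100}+\frac1{100}+\frac9{10}\Big)g\ \ge\ -g .
\]
So $\Hess\rho(\cdot,x')^2\ge\tilde g$. Any finite sum of these functions is strictly convex along the geodesics of $\tilde g$, and therefore has only one minimizer.
\end{proof}

\section{Conclusion and open questions}

Negative curvature of the beta manifold does not give unique centroids of canonical moments. A curve through all possible means returns to the same point at infinity at both ends, while uniqueness forces its chords to grow. For continuous mean-preserving maps with property (A), (B) or (C), the largest centered box of uniqueness has sides of order $m_k^{-1/2}$ in logit coordinates. Without these properties, global uniqueness is impossible for $n=1$ and possible for every even $n$. We have not settled the case of odd $n\ge3$, nor determined the best constants in Theorem \ref{thm:range}.

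\end{document}
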